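# A sharp lower bound for variable selection in partially faithful partially linear models with unrestricted collinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of variable selection by partial correlations assumes that nonzero partial correlations with the response are at least $c$ in absolute value, for conditioning sets no larger than the active set. We find the sample size that this assumption requires when collinearity is unrestricted. With at most $s$ active covariates among $p\ge s^2$ and $c$ small, every method needs of order $s\ln p/c^2$ observations, even for Gaussian linear models with known covariate distribution. In partially linear models with sub-Gaussian tails and Lipschitz conditional means, thresholding partial correlations attains this order. For $\ln p=n^a$, $s=n^b$ and $c=n^{-d}$, the boundary is thus $a+b=1-2d$, whereas Liu, Lou and Li require $a+b<(1-2d)/5$. If the margin $c$ holds for $L-1$ further conditioning variables, with $L\le s$ and $Lc^2$ small, the minimax order becomes $s\ln p/(Lc^2)$. The designs in the lower bound are nearly singular. They violate the uniform bound on partial correlations among covariates that the earlier theory also assumes.

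*AMS subject classifications:* 62J05, 62C20

*Keywords:* Minimax lower bound; Model selection consistency; Partial faithfulness

## 1. Introduction

Consider $n$ independent observations from the partially linear model (PLM)
$$y=g(u)+\mathbf x^\top\boldsymbol\beta+\epsilon, \tag{1}$$
in which $u$ is a scalar covariate, $\mathbf x\in\mathbb R^p$, and $g$ is unknown. The goal is to recover the active set $A=\{j:\beta_j\ne0\}$, whose size is at most $s$.

Bühlmann et al. [3] introduced partial faithfulness and the PC-simple algorithm, which deletes a covariate as soon as one of its sample partial correlations with the response is small. Li et al. [8] extended the method to elliptical linear models, and Liu et al. [9] to the PLM. The signal condition, called (B3) in [9], is that nonzero partial correlations are at least $c$ in absolute value for conditioning sets of size at most $|A|$. For $\ln p=n^a$, $s=n^b$ and $c=n^{-d}$, Theorem 1 of [9] gives consistency for $a+b<(1-2d)/5$. The sum $a+b$ comes from a union bound over about $p^s$ conditioning sets. It is natural to suspect that a better method could avoid this cost.

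The lower bounds in the literature support that suspicion. Under conditions on coefficients and eigenvalues, the optimal sample size for support recovery is a sum of two terms, one involving the signal strength and the other $s\ln(p/s)$; see Wainwright [11], Wang et al. [12], Gao et al. [6], and Gao and Aragam [5]. Under strong faithfulness, Wang et al. [13] and Gao et al. [7] obtained the order $\ln p/c^2$ for polytrees and polyforests. None of these lower bounds contains the product of $s$ and $c^{-2}$.

We show that the product is necessary when collinearity is unrestricted. For $p\ge s^2$ and small $c$, no method is consistent under (B3) with $o(s\ln p/c^2)$ observations. For large $s$, no method can then even reduce the covariates to $\sqrt{ps}$ while keeping half of the active ones. Under tail and smoothness conditions, the thresholding recursion attains the bound, so its union bound loses only a constant factor. We also identify the source of the factor $s$. If the margin extends to conditioning sets of size $|A|+L-1$, the minimax sample size falls by a factor of order $L$, as long as $L\le s$ and $Lc^2$ is small.

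The lower bound is the main contribution. Its models satisfy the distributional conditions of [9] except (B4)(ii), which keeps partial correlations *among covariates* uniformly away from $\pm1$. Our upper bounds do not use that condition. Any extension of the theory beyond $a+b=1-2d$ must therefore exploit it, or assume more.

The difficulty is to make exponentially many models statistically close while enforcing the margin for every conditioning set. We mix latent variables on widely separated scales, so that almost all sets of $k$ covariates span nearly the same space, and we use a code to place the exceptions. The separation of scales is in the spirit of the flat limit of kernel matrices [1]. The code combines expander matrices [2] with a pigeonhole argument familiar from locally dense codes [4].

Section 2 defines the models and the sample partial correlations. Section 3 states the results, Section 4 contains the regularity conditions and proofs, and Section 5 concludes.

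## 2. Partial faithfulness and margins for the PLM

Assume $\mathrm E(\epsilon\mid u,\mathbf x)=0$ and write $\sigma^2=\mathrm{var}(\epsilon)$. Put $\mathbf z=(y,\mathbf x^\top)^\top$ and $\mu(u)=\mathrm E(\mathbf z\mid u)$. The partial residuals $\mathbf z^*=(y^*,\mathbf x^{*\top})^\top=\mathbf z-\mu(u)$ satisfy $y^*=\mathbf x^{*\top}\boldsymbol\beta+\epsilon$. Their covariance matrix is assumed positive definite.

### 2.1. The order of the margin

Let $V(S)$ be the residual variance in the linear regression of $y^*$ on $\mathbf x^*_S$. For $j\notin S$, the partial correlation $\rho_{j|S}$ of $y^*$ and $x_j^*$ given $\mathbf x_S^*$ satisfies
$$\rho_{j|S}^2=1-V(S\cup\{j\})/V(S). \tag{2}$$

**Definition 1.** Model (1) is *partially faithful* if $\rho_{j|S}\neq0$ for all $j\in A$ and all $S\not\ni j$. For an integer $L\ge1$, it has *margin $(c,L)$* if, whenever $j\notin S$ and $|S|\le|A|+L-1$, either $\rho_{j|S}=0$ or $|\rho_{j|S}|\ge c$.

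Margin $(c,1)$ is condition (B3) of [9] and condition (D4) of [3].

Let $\mathcal M(p,s,c,L)$ be the class of partially faithful models with $|A|\le s$ and margin $(c,L)$ that satisfy conditions (C1)–(C4) of Section 4.1 with a fixed constant $K\ge1$. Let $\mathcal G(p,s,c,L)$ be the subclass in which:

- $g=0$, and $u$ is uniform on $[0,1]$ and independent of $(\mathbf x,\epsilon)$;
- $(\mathbf x,\epsilon)$ is centered Gaussian, $\mathrm{var}(x_j)=1$ for all $j$, and $1/2\le\mathrm{var}(y)\le2$;
- $|\rho_{j|S}|\le3/4$ whenever $|S|\le|A|+L-1$.

Models in $\mathcal G$ satisfy (B1)–(B3), (B4)(i), (B5) and (B7) of [9]. Conditions (B6) and (B8) of that paper concern only the smoother.

### 2.2. Sample partial correlations

We remove the nonparametric part by differencing, following Yatchew [14]. Take $n$ even, order the observations by $u$, and put
$$\mathbf d_i=n^{-1/2}(\mathbf z_{(2i)}-\mathbf z_{(2i-1)}),\qquad i=1,\dots,n/2.$$
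For $\alpha\in\mathbb R^{p+1}$, define
$$\|\alpha\|^2=\mathrm{var}(\alpha^\top\mathbf z^*),\qquad \|\alpha\|_n^2=\sum_i(\alpha^\top\mathbf d_i)^2.$$
The quantities $\hat V(S)$ and $\hat\rho_{j|S}$ are defined like $V(S)$ and $\rho_{j|S}$, with $\sum_i\mathbf d_i\mathbf d_i^\top$ in place of $\mathrm{cov}(\mathbf z^*)$. A vector is *$k$-sparse* if it has at most $k$ nonzero entries.

**Lemma 1.** *Assume (C1)–(C3) and $0<t\le1/4$. There is $C=C(K)$ such that, if $n\ge Ct^{-2}s\ln p$, then with probability tending to one uniformly as $p\to\infty$,*
$$(1-t)\|\alpha\|^2\le\|\alpha\|_n^2\le(1+t)\|\alpha\|^2\quad\text{for all $(2s+2)$-sparse }\alpha. \tag{3}$$

## 3. Limits of variable selection under partial faithfulness

**Theorem 1.** *There is an absolute constant $\theta\in(0,1)$ with the following property. Let $1\le L\le\theta s$, $Lc^2\le\theta$ and $p\ge s^2$. Then there are a family $\mathcal F$ of sets of size $s$ and models $P_A\in\mathcal G(p,s,c,L)$, $A\in\mathcal F$, where $P_A$ has active set $A$. These models share one covariate distribution and one error variance, and every selector $\hat A$ based on $n$ observations satisfies*
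$$\frac1{|\mathcal F|}\sum_{A\in\mathcal F}P_A\Big\{|\hat A|\le\sqrt{ps},\ |\hat A\cap A|\ge s/2\Big\}\le\frac{nLc^2+1}{\theta s\ln p}. \tag{4}$$

The selector may be randomized and may know the whole family of models.

For the matching upper bound at $L=1$, we run the recursion of [3, 9] on the differenced data. The differences replace the local linear smoothers of [9].

**Algorithm 1.** Thresholded partial correlations.

1. Set $\hat A^{[0]}=\{1,\dots,p\}$.
2. For $k=1,2,\dots$, let $\hat A^{[k]}$ consist of those $j\in\hat A^{[k-1]}$ such that $|\hat\rho_{j|S}|>c/2$ for every $S\subseteq\hat A^{[k-1]}\setminus\{j\}$ of size $k-1$.
3. Return $\hat A^{[k]}$ at the first $k\ge1$ with $|\hat A^{[k]}|\le k$.

For general $L$, we use an exhaustive search as a statistical benchmark:
$$\tilde A\in\operatorname*{arg\,min}_{|S|\le s}\ \{\ln\hat V(S)+c^2|S|/5\}. \tag{5}$$

**Theorem 2.** *There is $C=C(K)$ such that the following hold as $p\to\infty$, uniformly over $\mathcal M(p,s,c,L)$.*

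*(i) If $c\le1$ and $n\ge Cs\ln p/c^2$, Algorithm 1 returns $A$ with probability tending to one. Condition (C4) is not needed for this.*

*(ii) If $L\le s$, $Lc^2\le1$ and $n\ge Cs\ln p/(Lc^2)$, then $\Pr(\tilde A=A)\to1$.*

Write $\mathcal R_n=\inf_{\hat A}\sup_{P\in\mathcal M(p,s,c,L)}P(\hat A\ne A)$ for the minimax error probability.

**Corollary 1.** *Let $p\to\infty$, $p\ge s^2$, $1\le L\le s$ and $Lc^2\le\theta$, and put*
$$n^*=\frac{s\ln p}{Lc^2}.$$
*Then $\mathcal R_n\to0$ if $n\ge Cn^*$, while for every $n$,*
$$\mathcal R_n\ge1-\frac2\theta\Big(\frac n{n^*}+\frac1{\ln p}\Big).$$
*In particular, let $p=\lceil\exp(n^a)\rceil$, $s=\lceil n^b\rceil$, $c=n^{-d}$ and $L=\lceil n^\ell\rceil$, with $a>0$, $0\le\ell\le b$ and $\ell<2d$. Then*
$$\mathcal R_n\to\begin{cases}0&\text{if }a+b-\ell<1-2d,\\ 1&\text{if }a+b-\ell>1-2d.\end{cases}$$

The case $\ell=0$ is the signal condition of [9], and there Algorithm 1 is minimax optimal in order. At the other end, $L=s$, finding $s$ covariates costs the same order as finding one.

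Some ill-conditioning is unavoidable in Theorem 1. For standardized covariates, the margin implies $\beta_j^2\ge c^2\sigma^2$ for $j\in A$. Suppose all $2s\times2s$ principal submatrices of a Gaussian design covariance have eigenvalues at least $\lambda$. Then best subset selection with known $|A|$ needs only of order $\ln p/(\lambda c^2)+s\ln p$ observations [5, 11].

## 4. Conditions and proofs

### 4.1. Regularity conditions and lemmas

The upper bounds use the following conditions.

- **(C1)** $u$ takes values in $[0,1]$ and has a density that is at least $1/K$ there.
- **(C2)** $\mathrm E\{\exp(\alpha^\top\mathbf z^*)\mid u\}\le\exp(K\|\alpha\|^2)$ for all $\alpha$.
- **(C3)** $|\alpha^\top\{\mu(u)-\mu(u')\}|\le K\sqrt s\,\|\alpha\|\,|u-u'|$ for all $(2s+2)$-sparse $\alpha$ and all $u,u'$.
- **(C4)** $\mathrm E\{\exp(t\epsilon)\mid u,\mathbf x\}\le\exp(K\sigma^2t^2)$ for all real $t$.

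Condition (C3) measures smoothness relative to the variability of the partial residuals. It is not among the conditions of [9]. It holds for some $K$ if, for example, the coordinates of $\mu$ are uniformly Lipschitz and the $(2s+2)$-sparse eigenvalues of $\mathrm{cov}(\mathbf z^*)$ are bounded below.

**Proof of Lemma 1.** By (C1), the spacings of the $u_i$ are at most $K$ times the spacings of a uniform sample. The squares of the latter sum to $\{2+o_p(1)\}/n$. So with probability tending to one, (C3) gives
$$\frac1n\sum_i\big[\alpha^\top\{\mu(u_{(2i)})-\mu(u_{(2i-1)})\}\big]^2\le\frac{3K^4s}{n^2}\|\alpha\|^2 \tag{6}$$
for all $(2s+2)$-sparse $\alpha$.

Fix $\alpha$ with $\|\alpha\|=1$ and put $w_i=\alpha^\top\mathbf z_i^*$. Then
$$\frac1n\sum_{i\le n/2}(w_{(2i)}-w_{(2i-1)})^2=\frac1n\sum_{i\le n}w_i^2-\frac2n\sum_{i\le n/2}w_{(2i)}w_{(2i-1)}.$$
By (C2), the first sum has independent sub-exponential terms with mean one. Given $u_1,\dots,u_n$, the second has independent centered sub-exponential terms. Bernstein's inequality [10] shows that the left side is within $t/4$ of one, except with probability $4\exp(-nt^2/C_0)$, where $C_0=C_0(K)$.

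Apply this to a $1/4$-net of the $\|\cdot\|$-unit sphere in each coordinate subspace of dimension at most $2s+2$. The nets have $\exp\{O(s\ln p)\}$ points in all. Passing from a net to its sphere at most doubles the error of a quadratic form. For large $C$, the triangle inequality and (6) now give (3). □

The lower bound needs three lemmas. Part (i) of the first is due to Berinde et al. [2], and we include its short proof. Write $\mathbf 1_B$ for the indicator vector of a set $B$.

**Lemma 2.** *There is an absolute integer $q\ge1$ such that, for all $p\ge40$ and $k\ge1$, some $0$–$1$ matrix $H$ with $p$ columns and the same number $D\ge1$ of ones in each column has these properties.*

*(i) $\|H\alpha\|_1\ge D\|\alpha\|_1/2$ for all $k$-sparse $\alpha$.*

*(ii) If $\Delta\ge qk$, then $H\mathbf 1_B$ takes at most $p^{\Delta/100}$ values over sets $B$ of size $\Delta$.*

**Proof.** Take $D=\lceil\log_2(2p)\rceil\le2\ln p$ bands of $R=256k$ rows each. In every column and band, place a single one uniformly and independently.

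Expose $l\le k$ given columns in order, and call a one a *collision* if its row is already occupied. The total number of collisions does not depend on the order. Each one is a collision with conditional probability at most $2^{-8}$. Hence more than $lD/4$ collisions occur with probability at most $2^{lD}2^{-2lD}\le(2p)^{-l}$. A union bound gives a matrix for which this happens for no set of at most $k$ columns.

Order the support of $\alpha$ by decreasing $|\alpha_j|$, and let $n_j$ count the collisions of column $j$. The triangle inequality in each row gives $\|H\alpha\|_1\ge\sum_j(D-2n_j)|\alpha_j|$. The first $l$ of the $n_j$ sum to at most $lD/4$. Summation by parts gives $\sum_jn_j|\alpha_j|\le D\|\alpha\|_1/4$, which proves (i).

Each band of $H\mathbf 1_B$ takes at most $\binom{\Delta+R}{R}\le\{e(1+\Delta/R)\}^R$ values. For large enough $q$ and $\Delta\ge qk$, this is at most $e^{\Delta/200}$. Part (ii) follows. □

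Partition $\{1,\dots,p\}$ into $s$ *groups* of size $m=\lfloor p/s\rfloor$ or $m+1$. Let $\pi_i(\alpha)$ be the sum of the entries of $\alpha\in\mathbb R^p$ in group $i$. A *transversal* is a set with exactly one element in each group.

**Lemma 3.** *Let $1\le L\le\theta s$ and $p\ge s^2$, with $\theta$ a sufficiently small absolute constant. There are a subspace $\mathcal C\subset\mathbb R^p$ on which $\pi_1=\dots=\pi_s$, and a nonempty family $\mathcal F$ of transversals with $\mathbf 1_A\in\mathcal C$ for all $A\in\mathcal F$, such that the following hold. Call $\alpha\in\mathcal C$ a* solution *if its group sums equal one.*

*(i) The only $(2L+2)$-sparse vector in $\mathcal C$ with zero group sums is $0$.*

*(ii) Every $(s+L)$-sparse solution $\alpha$ satisfies $\|\alpha\|_1\le5s$ and $\|\alpha\|_2^2\le100qLs$. If also $A\in\mathcal F$ and $\alpha\ne\mathbf 1_A$, then $\alpha^\top(\alpha-\mathbf 1_A)\ge s/(8q)$.*

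*(iii) If $|T|\le\sqrt{ps}$, the proportion of $A\in\mathcal F$ with $|A\cap T|\ge s/2$ is at most $p^{-s/20}$.*

**Proof.** For small $\theta$, the number $p\ge\theta^{-2}$ is large, and $k_0=\lfloor s/q\rfloor\ge\max\{7L,\,s/(2q)\}$. Let $H_0$ be the matrix of Lemma 2 with $k=k_0$.

Collect the groups into *blocks*, block $r\ge1$ having $\Delta_r\in[2qL,4qL]$ groups. Let $H_r$ be the matrix of Lemma 2 with $k=2L$, with all columns outside block $r$ set to zero. Stack $H_0,H_1,\dots$ into one matrix $H$.

Over transversals $B$, the vector $H\mathbf 1_B$ takes at most $p^{s/100}\prod_rp^{\Delta_r/100}=p^{s/50}$ values. Let $\mathbf t$ be a most frequent value, and define
$$\mathcal F=\{\text{transversals }B:H\mathbf 1_B=\mathbf t\},\qquad \mathcal C=\{\alpha:\pi_1(\alpha)=\dots=\pi_s(\alpha),\ H\alpha=\pi_1(\alpha)\mathbf t\}.$$
A nonzero vector of $\mathcal C$ with zero group sums lies in $\ker H_0$. It therefore has more than $k_0$ nonzero entries, which proves (i).

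For (ii), note that $\alpha$ has a nonzero entry in every group. Write $\alpha=\alpha'+\alpha''$, where $\alpha'$ is the part on groups with exactly one nonzero entry. Those entries equal one. There are at most $L$ other groups, and $\alpha''$ is $2L$-sparse.

For $A\in\mathcal F$ and $r\geq1$, we have $H_r\alpha''=H_r(\mathbf 1_A-\alpha')$, whose $\ell_1$ norm is at most $2D\Delta_r$. By Lemma 2(i), the restriction of $\alpha''$ to block $r$ has $\ell_1$ norm at most $4\Delta_r$. That of $\alpha$ is thus at most $5\Delta_r$. Hence $\|\alpha\|_1\le5s$ and $\|\alpha\|_2^2\le25\sum_r\Delta_r^2\le100qLs$.

Suppose $\alpha\ne\mathbf 1_A$, and let $h$ be the number of ones of $\alpha'$ outside $A$. The vector $\alpha-\mathbf 1_A\in\mathcal C$ has zero group sums and is $(2h+3L)$-sparse, so $2h+3L>k_0$. In the sum $\sum_j\alpha_j\{\alpha_j-\mathbf 1_A(j)\}$, these $h$ coordinates contribute one each. At most $L$ terms are negative, and each is at least $-1/4$. The sum is therefore at least
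$$h-L/4\ge k_0/2-7L/4\ge k_0/4\ge s/(8q).$$

For (iii), let $B$ be a uniform random transversal. Its elements are independent, so
$$\mathrm E\,m^{|B\cap T|/2}\le\exp(\sqrt m\,|T|/m)\le e^{\sqrt2s},$$
where we used $p\le2sm$. Markov's inequality and $m\ge\sqrt p/2$ give $\Pr(|B\cap T|\ge s/2)\le(5p^{-1/8})^s$. Since $\Pr(B\in\mathcal F)\ge p^{-s/50}$, part (iii) follows for large $p$. □

Subspaces are said to converge when their orthogonal projections converge.

**Lemma 4.** *Let $F$ be a linear map from a finite-dimensional space $E$ into a Euclidean space containing orthonormal vectors $\nu_1,\dots,\nu_r$. Let $\phi_1,\dots,\phi_r$ be linear forms on $E$ whose common kernel $E_0$ has codimension $k$. Assume that $\phi_1,\dots,\phi_k$ are linearly independent, and that $F(\alpha)\notin\mathrm{span}(\nu_1,\dots,\nu_r)$ for $\alpha\ne0$. As $M\to\infty$, the image of $E$ under*
$$\alpha\mapsto F(\alpha)+\sum_{l=1}^rM^{r+1-l}\phi_l(\alpha)\nu_l$$
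*converges to $\mathrm{span}(\nu_1,\dots,\nu_k)+F(E_0)$.*

**Proof.** Choose $\alpha_1,\dots,\alpha_k\in E$ dual to $\phi_1,\dots,\phi_k$. Together with a basis of $E_0$, they form a basis of $E$. The image of $\alpha_i$, divided by $M^{r+1-i}$, tends to $\nu_i$. On $E_0$ the map equals $F$. The limiting vectors are linearly independent, so their span is the limit. □

### 4.2. Proof of Theorem 1

Take $\mathcal C$ and $\mathcal F$ from Lemma 3. Put $\kappa=(108q)^{-2}$, and decrease $\theta$ if necessary so that $\theta\le\kappa/120$. The proof has six steps.

**Step 1: The covariates.** Let
$$\zeta_1,\dots,\zeta_{s-1},\qquad \xi_1,\dots,\xi_{L+1},\qquad \omega,\qquad \eta_1,\dots,\eta_p$$
be independent standard normal variables. We regard them as an orthonormal system for the covariance inner product $\langle\cdot,\cdot\rangle$. Write $Z=\mathrm{span}(\zeta_1,\dots,\zeta_{s-1})$ and $\Xi_k=\mathrm{span}(\xi_1,\dots,\xi_k)$, with $\Xi_0=\{0\}$.

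Separately, draw independent standard Gaussian vectors $\chi_1,\dots,\chi_{s-1}$ in $\mathbb R^p$ and $\psi_1,\dots,\psi_{L+1}$ in $\mathcal C^\perp$, and view them as linear forms. We fix one realization for which the finitely many almost sure statements in Steps 2 and 3 hold. For $M,N,\delta>0$, define linear maps on $\mathbb R^p$ by
$$W(\alpha)=\frac{\sum_j\alpha_j}{s}\Big(\sum_{l=1}^{L+1}\xi_l+\sqrt{6L}\,\omega\Big)+\sqrt{\frac Ls}\sum_j\alpha_j\eta_j,$$
$$F_N(\alpha)=W(\alpha)+\sum_{l=1}^{L+1}N^{L+2-l}\psi_l(\alpha)\xi_l,$$
$$X(\alpha)=F_N(\alpha)+\sum_{l=1}^{s-1}M^{s-l}\phi_l(\alpha)\zeta_l,\qquad \phi_l=\pi_l-\pi_s+\delta\chi_l.$$
Let $x_j=X(\mathbf 1_{\{j\}})$. The terms in $\eta_j$ make these maps injective and $\mathrm{cov}(\mathbf x)$ positive definite. They also give the condition on $F$ in both applications of Lemma 4 below.

We let $M\to\infty$, then $\delta\to0$, then $N\to\infty$. Write $\mathbb R^S$ for the vectors supported in $S$. We claim that, for $|S|\le s+L$, the space $\mathrm{span}(\mathbf x_S)=X(\mathbb R^S)$ has the iterated limit
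$$\mathcal L(S)=\begin{cases}\mathrm{span}(\zeta_1,\dots,\zeta_{|S|}),&|S|\le s-1,\\[2pt] Z+\Xi_{|S|-s+1},&|S|\ge s-1\text{ and }\mathbb R^S\text{ contains no solution},\\[2pt] Z+\Xi_{|S|-s}+\mathbb R\,W(\alpha),&\mathbb R^S\text{ contains a solution }\alpha.\end{cases} \tag{7}$$
In the last case the solution is unique.

**Step 2: The limits in $M$ and $\delta$.** Let $k=\min(|S|,s-1)$. A $k\times k$ minor of $\phi_1,\dots,\phi_k$ on $\mathbb R^S$ is a polynomial in $\delta$. Its leading coefficient is a Gaussian determinant, which is almost surely nonzero. These $k$ forms are thus independent on $\mathbb R^S$ for all small $\delta>0$.

By Lemma 4, the limit in $M$ is $\mathrm{span}(\zeta_1,\dots,\zeta_k)+F_N(E_\delta)$, where $E_\delta$ is the common kernel of $\phi_1,\dots,\phi_{s-1}$ in $\mathbb R^S$. This proves (7) when $|S|\le s-1$.

Now let $|S|\ge s$. Define
$$E'=\{\alpha\in\mathbb R^S:\pi_1(\alpha)=\dots=\pi_s(\alpha)\},\qquad \Lambda=\Big\{\lambda\in\mathbb R^{s-1}:\sum_l\lambda_l(\pi_l-\pi_s)=0\text{ on }\mathbb R^S\Big\}.$$
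Then $\dim E'=|S|-s+1+\dim\Lambda$. Recombine the equations $\phi_l=0$ using an orthonormal basis of $\mathbb R^{s-1}$ that begins with a basis of $\Lambda$. After division by $\delta$, the first $\dim\Lambda$ equations are $\sum_l\lambda_l\chi_l=0$, and these forms are independent and standard Gaussian. The other equations converge to linearly independent equations defining $E'$.

The limiting system almost surely has rank $s-1$. Hence $E_\delta$ converges to a subspace $E\subseteq E'$, which is uniformly distributed among those of dimension $|S|-s+1$. The limit of the span is $Z+F_N(E)$.

**Step 3: The limit in $N$.** We first determine $E\cap\mathcal C$.

Suppose $S$ meets every group. Then $\Lambda=\{0\}$, so $E=E'$ and $E\cap\mathcal C=\mathbb R^S\cap\mathcal C$. A vector in this space with zero group sums is supported on the groups containing at least two elements of $S$. It is therefore $2L$-sparse, and is zero by Lemma 3(i). Thus $E\cap\mathcal C$ is either $\{0\}$ or the line spanned by a unique solution.

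Suppose instead that $S$ misses a group. Then $\mathbb R^S$ contains no solution. The space $E'$ contains $|S|-s+1\le L+1$ linearly independent differences $\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}}$, each with $i$ and $j$ in the same group. By Lemma 3(i), their span meets $\mathcal C$ only at zero. So $E'\cap\mathcal C$ has codimension at least $\dim E$ in $E'$, and $E\cap\mathcal C=\{0\}$ almost surely.

In both cases, put $k=\dim E-\dim(E\cap\mathcal C)\le L+1$. The restrictions of the $\psi_l$ to $E$ are independent nondegenerate Gaussian elements of the $k$-dimensional space of forms vanishing on $E\cap\mathcal C$. Almost surely, the first $k$ form a basis of that space. Lemma 4 gives $F_N(E)\to\Xi_k+W(E\cap\mathcal C)$, which proves (7).

**Step 4: The limiting partial correlations.** For $A\in\mathcal F$, the variable $W(\mathbf 1_A)$ has variance $8L+1$. Put
$$v=\frac{\kappa}{2c^2},\qquad \sigma^2=v-(8L+1).$$
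Since $Lc^2\le\theta$, we have $v\ge18L$ and $\sigma^2\ge v/2$. Choose $\gamma_1,\dots,\gamma_{s-1}$ so that
$$v+\sum_{l>k}\gamma_l^2=v(1-2c^2)^{-(s-1-k)},\qquad 0\le k\le s-1.$$
Let $\epsilon\sim\mathcal N(0,\sigma^2)$ be independent of everything else, and set
$$f_A=\sum_l\gamma_l\zeta_l+W(\mathbf 1_A).$$
Let $V_0(S)$ be the residual variance of $f_A+\epsilon$ after projection on $\mathcal L(S)$. We show that
$$2c^2\le1-\frac{V_0(S\cup\{j\})}{V_0(S)}\le\frac12\qquad\text{if } |S|\le s+L-1,\ A\not\subseteq S,\ j\notin S. \tag{8}$$

If $|S|\le s-2$, the middle expression equals $2c^2$. Otherwise both residual variances lie in $[v/2,v]$. It then suffices to prove that $\Gamma=V_0(S)-V_0(S\cup\{j\})$ is at least $\kappa$. There are three cases.

*Case 1: $\mathbb R^{S\cup\{j\}}$ contains no solution.* By (7), adding $j$ adds one new $\xi_l$ to the span. Its coefficient in $f_A$ is one, so $\Gamma=1$.

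In the other two cases, $\mathbb R^{S\cup\{j\}}$ contains a unique solution $\alpha$. For $0\le k\le L$, let $w$ and $w_A$ be the components of $W(\alpha)$ and $W(\mathbf 1_A)$ orthogonal to $\Xi_k$. Then
$$\langle w,w_A\rangle=7L+1-k+\frac Ls\alpha^\top\mathbf 1_A,\qquad \langle w,w\rangle=7L+1-k+\frac Ls\|\alpha\|_2^2. \tag{9}$$

*Case 2: $\alpha\notin\mathbb R^S$.* Take $k=|S|-s+1$. Then $\mathcal L(S)=Z+\Xi_k$, and adding $j$ adds the direction $w$. Lemma 3(ii) and (9) give $\langle w,w_A\rangle\ge L$ and $\langle w,w\rangle\le108qL^2$. Therefore
$$\Gamma=\frac{\langle w,w_A\rangle^2}{\langle w,w\rangle}\ge\frac1{108q}\ge\kappa.$$

*Case 3: $\alpha\in\mathbb R^S$.* Here $\alpha\ne\mathbf 1_A$, because $A\not\subseteq S$. Take $k=|S|-s$. The residual of $f_A$ on $\mathcal L(S)$ is $w_A-\lambda w$, where $\lambda=\langle w,w_A\rangle/\langle w,w\rangle$. The larger space $\mathcal L(S\cup\{j\})$ contains the unit vector $\xi_{k+1}$, so
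$$\Gamma\ge\langle w_A-\lambda w,\xi_{k+1}\rangle^2=(1-\lambda)^2.$$
Put $Q=\alpha^\top(\alpha-\mathbf 1_A)/s$. Lemma 3(ii) gives $Q\ge1/(8q)$ and $\|\alpha\|_2^2/s\le Q+5$. By (9),
$$1-\lambda=\frac{LQ}{\langle w,w\rangle}\ge\frac{Q}{Q+13}\ge\frac1{108q}.$$
Thus $\Gamma\ge\kappa$, and (8) is proved.

**Step 5: Nonsingular, partially faithful models.** Let $y_A$ be $\epsilon$ plus the projection of $f_A$ on $\mathrm{span}(\mathbf x_A)$. By (7), $f_A\in\mathcal L(A)$, so $y_A\to f_A+\epsilon$ in the iterated limit. Also,
$$\mathrm E(f_A-f_B)^2=\frac Ls|A\triangle B|\le2L,\qquad A,B\in\mathcal F.$$
There are only finitely many sets to consider. By (2) and (8), we can choose $N$, then $\delta$, then $M$, so that the following hold for all $A,B\in\mathcal F$.

- (a) For the response $y_A$, we have $c<|\rho_{j|S}|<3/4$ whenever $|S|\le s+L-1$, $A\not\subseteq S$ and $j\notin S$.
- (b) $\mathrm E(y_A-y_B)^2<3L$.
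- (c) $\mathrm{var}(y_A)/v_0\in(1/2,2)$, where $v_0=v(1-2c^2)^{-(s-1)}$.

Taking $S=A\setminus\{j\}$ in (a) shows that the active set is exactly $A$. For $S\supseteq A$, all $\rho_{j|S}$ vanish. So the model has margin $(c,L)$.

Properties (a)–(c) persist under small changes of the $s$ nonzero coefficients. For $j\in A$ and any $S\not\ni j$, the partial covariance of $y_A$ and $x_j$ is linear in these coefficients. The coefficient of $\beta_j$ in it is $\mathrm{var}(x_j\mid\mathbf x_S)>0$. A small perturbation off finitely many hyperplanes therefore gives partial faithfulness at all orders, as in [3].

Finally, standardize each $x_j$, divide every $y_A$ by $\sqrt{v_0}$, and adjoin an independent uniform $u$. This defines $P_A\in\mathcal G(p,s,c,L)$. Kullback–Leibler divergence is unaffected by these operations, so for one observation,
$$\mathrm{KL}(P_A,P_B)=\frac{\mathrm E(y_A-y_B)^2}{2\sigma^2}\le\frac{3L}{v}=\frac{6Lc^2}{\kappa}.$$

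**Step 6: Fano's argument.** Draw $A$ uniformly from $\mathcal F$. The mutual information $I$ between $A$ and $\hat A$ is at most $6nLc^2/\kappa$.

Let $\bar P$ be the left side of (4). Under the product of the marginal laws of $A$ and $\hat A$, the event in (4) has probability at most $p^{-s/20}$, by Lemma 3(iii). Applying the data processing inequality to the indicator of this event gives
$$I\ge\bar P\,\frac{s\ln p}{20}-\ln2.$$
Since $\theta\le\kappa/120$, inequality (4) follows. □

### 4.3. Proof of Theorem 2

**Part (i).** This is the argument of [3], with Lemma 1 supplying the error bound. Work on the event (3) with $t=c/4$.

Fix $S$ with $|S|\le s$ and $j\notin S$. Minimizing over the coefficients of $\mathbf x_S$ shows that the sample and population residual covariance matrices of $(y,x_j)$ also satisfy (3). Scale the population matrix to have unit diagonal. The sample diagonal entries then lie in $[1-t,1+t]$. By polarization, the sample off-diagonal entry is within $t$ of $\rho_{j|S}$. Consequently,
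$$\rho_{j|S}=0\ \Rightarrow\ |\hat\rho_{j|S}|\le\frac{t}{1-t}\le\frac c3,\qquad |\rho_{j|S}|\ge c\ \Rightarrow\ |\hat\rho_{j|S}|\ge\frac{c-t}{1+t}\ge\frac{3c}5.$$

No active covariate is therefore deleted at any stage $k\le|A|+1$. If the algorithm stops at some $k\le|A|$, its output contains $A$ and has size at most $|A|$, so it equals $A$. Otherwise it reaches stage $|A|+1$. There the conditioning set $A$ deletes every inactive covariate, and the algorithm stops.

**Part (ii).** We adapt the standard analysis of best subset selection [5, 11]. Work on the events (3), with $t=1/10$, and (6).

Write the differenced data as $\mathbf Y=\mathbf X\boldsymbol\beta+\mathbf r$. Here $\mathbf r$ is the sum of the differenced errors and the differenced baseline. By (6) with $\alpha=(1,-\boldsymbol\beta^\top)^\top$, the baseline part has squared length at most $3K^4\sigma^2/n$.

Let $\Pi_S$ project on the columns of $\mathbf X_S$. For $S\ne A$ with $|S|\le s$, put $T=S\cup A$ and $h=|S\triangle A|$. The projections $\Pi_T-\Pi_S$ and $\Pi_T-\Pi_A$ have rank at most $h$. Condition on all covariates. By (C4) and a net of the unit sphere in their ranges, there is $C_1=C_1(K)$ such that
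$$\max\big\{\|(\Pi_T-\Pi_S)\mathbf r\|_2^2,\ \|(\Pi_T-\Pi_A)\mathbf r\|_2^2\big\}\le\sigma^2\delta_h,\qquad \delta_h=\frac{C_1h\ln p}{n},$$
except with probability $2p^{-2h}$. There are at most $p^h$ sets $S$ for each $h$. So these bounds hold for all $S$ with probability tending to one.

We have the identity
$$\hat V(S)-\hat V(A)=\|(I-\Pi_S)\mathbf X\boldsymbol\beta+(\Pi_T-\Pi_S)\mathbf r\|_2^2-\|(\Pi_T-\Pi_A)\mathbf r\|_2^2.$$
Put $f=V(S)/\sigma^2-1$. By (3), $\|(I-\Pi_S)\mathbf X\boldsymbol\beta\|_2^2\ge0.9\sigma^2f$ and $\hat V(A)/\sigma^2\in[0.9,1.1]$. Hence
$$\hat V(S)/\hat V(A)\ge1+0.4f-3\delta_h\ge(1+0.4f)(1-3\delta_h).$$
For large $C$ we have $\delta_h\le1/6$, and concavity of the logarithm gives
$$\ln\{\hat V(S)/\hat V(A)\}\ge0.4\ln\{V(S)/\sigma^2\}-6\delta_h. \tag{10}$$

Let $k=|A\setminus S|$ and $e=|S|-|A|$, so that $h=2k+e$. Add the missing active covariates to $S$ one at a time. The margin applies to the first $k'=\min\{k,(L-e)_+\}$ additions. By (2), $\ln\{V(S)/\sigma^2\}\ge c^2k'$.

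Moreover, $2k'+e\ge\min(h,L)$. Indeed, the left side equals $h$ if $k'=k$, and is at least $L$ otherwise. Since $h\le2s$ and $L\le s$, we also have $\min(h,L)\ge hL/(2s)$. By (10), the criterion in (5) at $S$ exceeds its value at $A$ by at least
$$\frac{c^2}5(2k'+e)-6\delta_h\ge h\Big(\frac{Lc^2}{10s}-\frac{6C_1\ln p}{n}\Big).$$
This is positive for large $C$. □

### 4.4. Proof of Corollary 1

The upper bound is Theorem 2(ii). If $L\le\theta s$, the lower bound follows from (4), because exact recovery implies the event there.

If $L>\theta s$, take $\mathbf x\sim\mathcal N(0,I_p)$ and $y=cx_j+\epsilon$ with $\sigma^2=1-c^2$, for $j=1,\dots,p$. These models lie in $\mathcal G(p,s,c,L)$, and their pairwise divergences are at most $2c^2$. Fano's inequality bounds the average success probability by
$$\frac{2nc^2+\ln2}{\ln p}\le\frac2\theta\Big(\frac n{n^*}+\frac1{\ln p}\Big).$$
The statement about exponents follows from $n^*\asymp n^{a+b-\ell+2d}$. □

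## 5. Conclusion

For $p\ge s^2$, $L\le s$ and small $Lc^2$, the minimax sample size in the class $\mathcal M$ has order $s\ln p/(Lc^2)$. With the margin assumed in [3, 9] and no restriction on collinearity, the range $a+b<(1-2d)/5$ can be enlarged to $a+b<1-2d$ under (C1)–(C3). No method works when $a+b>1-2d$.

The role of a fixed bound on collinearity is not settled here. Our designs are nonsingular, so they satisfy (B4)(ii) of [9] with some $\tau<1$, but $\tau$ depends on $p$, $s$, $c$ and $L$. Theorem 1 thus limits every guarantee that is uniform in $\tau$. For fixed $\tau$, the only obstruction proved here is the elementary one, $a>1-2d$, from Section 4.4.
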